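\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Eb}{\mathsf{E}}
\newcommand{\Qb}{\mathsf{Q}}
\newcommand{\ADD}{\mathsf{ADD}_\infty}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\title{On the Detection Delay of the Shiryaev--Roberts Procedure\\ Started at a Quasistationary Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the Shiryaev--Roberts procedure for detecting a change between two distinct distributions of independent observations, the second absolutely continuous with respect to the first. Let $\alpha_A$ be its false alarm rate and $D_A$ its expected delay when it has threshold $A$ and starts at the quasistationary distribution. Tartakovsky, Pollak and Polunchenko conjectured that $D_A$ increases with $A$. We show that this is false in general, but that in every model $D_A$ is nondecreasing for large $A$, with no moment, continuity or nonlattice condition. More precisely, as $A\to\infty$ and $B/A\to1$, the ratio $(D_B-D_A)/(\alpha_A-\alpha_B)$, when defined, lies between $(1/2-o(1))A/\beta$ and $(1+o(1))A/\beta$ for an explicit constant $\beta$. It is asymptotic to $A/\beta$ unless its denominator is exponentially small in $A$, and the constant $1/2$ is best possible. Counterexamples occur near every prescribed mean time to false alarm $\gamma$ and delay $d$ with $1<d<\gamma$.
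\end{abstract}

\section{Introduction}

A detection statistic that has run for a long time without raising an alarm has approximately its quasistationary distribution $\Qb_A$, where $A$ is the alarm threshold. Two numbers then describe the procedure: the probability $\alpha_A$ of a false alarm at the next step, and the expected delay $D_A$ if a change occurs now. For the Shiryaev--Roberts statistic these are also the exact characteristics of the asymptotically minimax procedure of \citet{P85}, which starts at $\Qb_A$.

One expects a higher threshold to give fewer false alarms and a longer delay. This is not obvious. Raising $A$ postpones the alarm from every fixed starting point, but it also changes the starting distribution, and gives it mass at higher levels. \citet[Section~3.2]{TPP} conjectured that $1/\alpha_A$ and $D_A$ both increase with $A$ in general. They needed this to rank the Shiryaev--Roberts procedures with different head starts, and they state the ranking (their Theorem~3.5) when the log-likelihood ratio has a log-concave distribution function before and after the change. Their expansion of $D_A$ has an error $o(1)$, so it does not compare nearby thresholds. \citet{PT10} address the first half of the conjecture. For the dependence of survival rates on parameters in related models see \citet{AMZ} and \citet{VW}.

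Here we settle the second half, which concerns the delay. It holds for all large thresholds in every model, and we find the rate at which delay is exchanged for false alarms. The ranking of head starts follows at all sufficiently low false alarm rates. On the other hand, the conjecture and the ranking fail in general, even if the likelihood ratio has a density and the mean time to false alarm is as large as we please. \citet{PoT10} showed that Pollak's procedure can be beaten by one with a deterministic start. In our example it is beaten, in both characteristics, by itself with a higher threshold.

Both results come from an exact formula for $D_B-D_A$. The perturbation of the killing set is in the spirit of \citet{KL}, and the use of the Kolmogorov distance for random monotone maps goes back to \citet{DF}. We do not use the coupling of \citet{PT10}. It concerns the chain conditioned to survive one step at a time, whose stationary law is in general not $\Qb_A$.

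\section{Results and Examples}

Let $X_1,X_2,\dots$ be independent. Under $\Pb_\nu$ the first $\nu$ observations have density $f$ and the others have density $g$, with respect to some dominating measure. Thus $\Pb_\infty$ means no change and $\Pb_0$ an immediate change. Put $\Lambda_n=g(X_n)/f(X_n)$ and $L_n=\Lambda_1\cdots\Lambda_n$. We assume only that
\begin{description}
\item[\rm(C1)] $g$ vanishes wherever $f$ does, so that $\Eb_\infty\Lambda_1=1$;
\item[\rm(C2)] $\Pb_\infty(\Lambda_1=1)<1$.
\end{description}
Every law on $[0,\infty)$ with mean one, other than the point mass at $1$, is the $\Pb_\infty$-law of $\Lambda_1$ in such a model. Define
\[
M_{n+1}=\varphi(M_n)\Lambda_{n+1},\qquad T_A=\min\{n\ge1: M_n>A\},
\]
where $\varphi(t)=1+t$ (Shiryaev--Roberts) or $\varphi(t)=\max(1,t)$ (Cusum). A superscript indicates the value or the law of $M_0$.

A law $\Qb$ on $[0,A]$ is quasistationary if $\Pb_\infty^{\Qb}(M_1\in\cdot\mid T_A>1)=\Qb$. We say that $\Qb_A$ exists if $\Pb_\infty^r(M_n\in\cdot\mid T_A>n)$ converges weakly, for every $r\in[0,A]$, to the same quasistationary law $\Qb_A$. Then $T_A^{\Qb_A}$ is geometric under $\Pb_\infty$, and we write
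\[
\alpha_A=1-\lambda_A=1/\Eb_\infty T_A^{\Qb_A},\qquad D_A=\Eb_0T_A^{\Qb_A}.
\]
In both theorems below, the proof also shows that $D_A$ is the limiting delay for every head start $r\in[0,A]$:
\[
D_A=\ADD(T_A^r):=\lim_{\nu\to\infty}\Eb_\nu(T_A^r-\nu\mid T_A^r>\nu).
\]
Finally, let
\[
\beta=\exp\Big\{-\sum_{n=1}^\infty\frac1n\,\Eb_\infty\min(1,L_n)\Big\}.
\]
This is positive, since $\Eb_\infty\min(1,L_n)\le\rho^n$ with $\rho=\Eb_\infty\Lambda_1^{1/2}<1$.

\begin{theorem}\label{t:pos}
Assume {\rm(C1)} and {\rm(C2)}, and let $0<\eps<1/2$. There are $A_0<\infty$ and $\eta>0$, depending on the model and on $\eps$, such that $\Qb_A$ exists for $A\ge A_0$ and the following hold for all $B>A\ge A_0$.

\noindent{\rm(i)} For the Shiryaev--Roberts and the Cusum statistic,
\[
\beta(D_B-D_A)\ge(\tfrac12-\eps)A(\alpha_A-\alpha_B)\ge0 .
\]
{\rm(ii)} For the Shiryaev--Roberts statistic,
\[
(1-\eps)A(\alpha_A-\alpha_B)-e^{-\eta A}\le\beta(D_B-D_A)\le(1+\eps)B(\alpha_A-\alpha_B).
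\]
For the Shiryaev--Roberts statistic, no constant larger than $1/2$ makes {\rm(i)} true in all models.
\end{theorem}

\begin{corollary}
Assume {\rm(C1)} and {\rm(C2)}. For the Shiryaev--Roberts statistic there is $\gamma_0<\infty$, depending on the model, with the following properties.

\noindent{\rm(i)} If $r\le A$, $r<r'\le B$ and $\Eb_\infty T_A^r=\Eb_\infty T_B^{r'}\ge\gamma_0$, then $\ADD(T_A^r)\le\ADD(T_B^{r'})$.

\noindent{\rm(ii)} If $\Eb_\infty T_A^0=\Eb_\infty T_B^{\Qb_B}\ge\gamma_0$, then $\ADD(T_A^0)<D_B$.
\end{corollary}

The next theorem shows that neither $A_0$ nor $\gamma_0$ can be chosen independently of the model.

\begin{theorem}\label{t:neg}
Let $1<d<\gamma<\infty$. For the Shiryaev--Roberts statistic there are a model satisfying {\rm(C1)} and {\rm(C2)} and thresholds $A<B$ such that $\Qb_A$ and $\Qb_B$ exist, $(1/\alpha_A,D_A)$ is as close to $(\gamma,d)$ as desired, and
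\[
\alpha_B<\alpha_A,\qquad D_B<D_A .
\]
The likelihood ratio can be chosen to take three values, or to have a Lebesgue density. In the latter model there is also $r\in(0,B)$ with $\Eb_\infty T_B^r=\Eb_\infty T_A^0$ and $\ADD(T_B^r)<\ADD(T_A^0)$.
\end{theorem}

Three examples, all for the Shiryaev--Roberts statistic, illustrate these statements.

\medskip\noindent
(I) Suppose that $\log\Lambda_1$ is nonarithmetic with finite second moment under $\Pb_0$, and put $I=\Eb_0\log\Lambda_1$ and $\gamma_A=1/\alpha_A$. \citet[Theorems~3.1 and~3.2]{TPP} give
\[
\gamma_A\sim A/\zeta,\qquad D_A=I^{-1}\log\gamma_A+\text{const}+o(1),
\]
where the overshoot constant $\zeta$ equals $\beta/I$ \citep[Chapter~VIII]{S85}. Theorem~\ref{t:pos} permits this expansion to be differenced:
\[
D_B-D_A\sim\frac{\gamma_B-\gamma_A}{I\gamma_A}\qquad\text{if } A\to\infty,\quad B/A\to1,\quad \gamma_B-\gamma_A\ge e^{-o(A)}.
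\]
One more observation of mean time to false alarm thus costs about $1/(I\gamma_A)$ in delay.

\medskip\noindent
(II) Let $f$ and $g$ be uniform on $(0,1)$ and $(0,1/b)$, where $b>1$. Then $\Lambda_1\in\{0,b\}$ and $\beta=1-1/b$. Put $x_k=b+\dots+b^k$. For $x_k\le A<x_{k+1}$ the alarm comes after $k+1$ consecutive values $b$, so
\[
\alpha_A\sim\beta b^{-k-1},\qquad D_A=k+1-(b-1)^{-1}+o(1).
\]
As the threshold passes $x_k\sim b^k/\beta$, the false alarm rate falls by $(1+o(1))\beta^2b^{-k}$ and the delay rises by $1+o(1)$. Both are step functions, and the ratio of their jumps is asymptotic to $x_k/\beta$, as the theorem asserts.

\medskip\noindent
(III) Informally, Theorem~\ref{t:neg} works as follows. Take Bernoulli trials whose failure probability changes from $1/\gamma$ to $1/d$, and a threshold that tolerates a failure only after a very long run of successes. Add a rare third outcome. A slightly higher threshold then admits a new route to the top of the state space. Because of the long waiting period, the new route takes quasistationary mass from the old one almost one for one. The evidence of a change along the new route is older, and old evidence contributes less to the delay; see \eqref{e:disc} below. The construction is finely tuned, and the decrease in delay is small.

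\section{Proofs}

Let $R_n$ be the Shiryaev--Roberts statistic started at $0$. Drive all starting points by the same $\Lambda_n$. Then $M_n^x$ is nondecreasing in $x$, and for either statistic
\begin{equation}\label{e:path}
\max(1,x)L_n\le M_n^x\le R_n+xL_n,\qquad n\ge1 .
\end{equation}
A long enough run of likelihood ratios above a fixed number greater than $1$ forces an alarm, so $\Eb_\infty T_A^0<\infty$. For all $x\ge0$, including $x>A$, define
\[
K_A\psi(x)=\Eb_\infty^x[\psi(M_1);M_1\le A],\qquad \delta_A(x)=\Eb_0T_A^x .
\]
We write $\mu\psi$ for $\int\psi\,d\mu$. The function $\delta_A$ is nonincreasing, and by \eqref{e:path}, for $n\ge1$,
\begin{equation}\label{e:tail}
\Pb_0^x(T_A>n)\le\Eb_\infty[L_n;L_n\le A]\le A^{1/2}\rho^n,\qquad\text{so}\quad\delta_A(0)=O(\log A).
\end{equation}
Let $\tau=\min\{n\ge1:L_n\ge1\}$. Sparre Andersen's formula \citep[Section~XII.7]{F71} gives
\[
h:=\Pb_\infty(\tau=\infty)=\exp\Big\{-\sum_{n\ge1}\frac{\Pb_\infty(L_n\ge1)}n\Big\},\qquad
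\Eb_0\tau=\exp\Big\{\sum_{n\ge1}\frac{\Pb_0(L_n<1)}n\Big\}.
\]
(If $\Lambda_1$ can vanish, replace $0$ by a small positive number and pass to the limit in each coefficient of the generating function.) Hence $h>0$, $\Eb_0\tau<\infty$ and $\beta=h/\Eb_0\tau$.

For a signed measure put $\|\mu\|=\sup_y|\mu[0,y]|$. If $\mu$ is carried by $[0,A]$ and has total mass zero, then $|\mu\psi|$ is at most $\|\mu\|$ times the total variation of $\psi$ on $[0,A]$.

\begin{lemma}\label{l:mix}
Let $m=\lceil(\log A)^2\rceil$ and $\theta=1-h/2$. For large $A$ the law $\Qb_A$ exists and is the only quasistationary law on $[0,A]$. Moreover, as $A\to\infty$:

\noindent{\rm(a)} $\|\Pb_\infty^x(M_n\in\cdot\mid T_A>n)-\Qb_A\|\le\theta^{\lfloor(n-1)/m\rfloor}$ for all $x\ge0$ and $n\ge1$ for which the conditional law is defined;

\noindent{\rm(b)} $\lambda_A^{-n}\Pb_\infty^x(T_A>n)\le1+o(1)$ uniformly in $x$ and $n$, and $A\alpha_A\le1+o(1)$;

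\noindent{\rm(c)} if $B/A\to1$, then $\lambda_A^{-n}\Pb_\infty^x(T_A>n)\to h$ and $\delta_A(x)\to\Eb_0\tau$, uniformly in $x\in(A,B]$ and $n\ge m^2$.
\end{lemma}

\begin{proof}
We begin with two estimates. First, if $x/A\to1$ and $N=o(A)$, then
\begin{equation}\label{e:surv}
\Pb_\infty^x(T_A>N)\ge h-o(1).
\end{equation}
Indeed, fix a small $t>0$. By \eqref{e:path}, for large $A$ there is no alarm by time $N$ if $\sup_{n\ge1}L_n\le1-2t$ and $\max_{n\le N}R_n\le tA$. Since $R_n-n$ is a $\Pb_\infty$-martingale, the second event fails with probability at most $N/(tA)$. Since $L_n\to0$, the probability of the first tends to $h$ as $t\downarrow0$.

Second,
\begin{equation}\label{e:split}
\sup_y\Pb_\infty(M_m^0\le y<M_m^A)\to0 .
\end{equation}
For Cusum, $M_m^A=M_m^0$ whenever $AL_{m-1}\le1$, which has probability tending to one. For Shiryaev--Roberts, $M_m^A=R_m+AL_m$, so \eqref{e:split} is clear if $\Pb_\infty(\Lambda_1=0)>0$. Otherwise the probability in \eqref{e:split} is at most
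\[
\Pb_\infty(y-t<R_m\le y)+(A/t)^{1/2}\rho^m\qquad\text{for every }t>0.
\]
Now $R_m$ converges in law to the $\Pb_\infty$-law $\pi$ of $\sum_{n\ge1}L_n$, so it suffices that $\pi$ has no atoms. This is classical \citep{G74}, and the proof is short. We have $\pi\{x\}=\Eb_\infty\pi\{x/\Lambda_1-1\}$. If there were atoms, the increasing map $x\mapsto x/\Lambda_1-1$ would almost surely preserve the finite set of heaviest atoms, and hence fix its points. Then $\Lambda_1$ would be constant, contrary to (C1) and (C2).

For a law $\mu$ on $[0,A]$ let $\Phi_n\mu=\Pb_\infty^\mu(M_n\in\cdot\mid T_A>n)$. This is defined for large $A$ by \eqref{e:surv}, and $\Phi_n$ is the $n$th iterate of $\Phi_1$. Fix $y$, put $t=(\Phi_m\mu)[0,y]$, and consider the random function
\[
x\longmapsto\one\{T_A^x>m\}\big(\one\{M_m^x\le y\}-t\big),\qquad 0\le x\le A.
\]
Both indicators are nonincreasing, so its variation is at most $2$. Outside the event in \eqref{e:split} the second indicator is constant, and the variation is at most $\one\{T_A^A\le m\}$. The expectation $\psi$ of this function therefore has variation at most $1-h+o(1)$, uniformly in $y$ and $t$. Since $\mu\psi=0$, evaluating $(\mu'-\mu)\psi$ for another law $\mu'$ gives
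\begin{equation}\label{e:contr}
\|\Phi_m\mu'-\Phi_m\mu\|\le\frac{1-h+o(1)}{\Pb_\infty^{\mu'}(T_A>m)}\,\|\mu'-\mu\| .
\end{equation}

Let $\mathcal S$ be the set of laws on $[0,A]$ that are stochastically smaller than $\pi$ \citep[cf.][]{PS86}. It is nonempty and complete for $\|\cdot\|$. It is preserved by $\Phi_1$, because $\varphi(t)\le1+t$, $\pi$ is stationary for $R_n$, and conditioning on $M_1\le A$ lowers $M_1$ stochastically. Also $\int x^{1/2}\pi(dx)\le\sum_{n\ge1}\rho^n$, so $\pi(A,\infty)=O(A^{-1/2})$. For $\mu'\in\mathcal S$ the denominator in \eqref{e:contr} is thus at least $1-m\pi(A,\infty)\to1$.

For large $A$ it follows that $\Phi_m$ contracts $\mathcal S$ by the factor $\theta$ and has a unique fixed point $\Qb_A$ there. As $\Phi_1\Qb_A$ is also a fixed point, $\Qb_A$ is quasistationary. Taking $\mu'=\Qb_A$ in \eqref{e:contr} gives $\|\Phi_n\mu-\Qb_A\|\le\theta^{\lfloor n/m\rfloor}$ for every law $\mu$ on $[0,A]$. This proves existence and uniqueness and, after one initial step, (a). Since $\delta_A$ is bounded and monotone, it also gives $\ADD(T_A^r)=D_A$.

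The function $K_A1$ is monotone with values in $[0,1]$. By (a),
\[
\big|\Pb_\infty^x(T_A>n+1\mid T_A>n)-\lambda_A\big|\le\theta^{\lfloor(n-1)/m\rfloor}.
\]
The sum of these errors over $n\ge m^2$ tends to zero, and $\lambda_A^{m^2}\to1$ because $\alpha_A\le\pi(A,\infty)$. Consequently
\begin{equation}\label{e:ratio}
\lambda_A^{-n}\Pb_\infty^x(T_A>n)=(1+o(1))\,\Pb_\infty^x(T_A>m^2)
\end{equation}
uniformly in $x$ and $n\ge m^2$, and the first part of (b) follows. Summing it over $n$ gives $\Eb_\infty T_A^0\le(1+o(1))/\alpha_A$, while optional stopping of $R_n-n$ gives $\Eb_\infty T_A^0\ge A$. This proves (b).

If $x>A$, then $T_A^x\le\tau$ by \eqref{e:path}. Together with \eqref{e:surv} and \eqref{e:ratio}, this gives the first limit in (c). For fixed $n$, \eqref{e:path} also shows that on $\{\tau>n\}$ we have $T_A^B>n$ once $A$ is large and $B/A$ is close to $1$. Dominated convergence gives the second limit.
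\end{proof}

In the next two lemmas, $A<B$ are any thresholds at which $\Qb_A$ and $\Qb_B$ exist. Let $\kappa$ be the restriction of $\Qb_B$ to $(A,B]$, and let $\chi$ be the post-change occupation measure
\[
\chi(E)=\sum_{n\ge1}\Pb_0^{\Qb_B}(M_n\in E,\ T_B>n).
\]

\begin{lemma}\label{l:id}
We have
\begin{equation}\label{e:id0}
D_B=\Qb_B\delta_A+\int_{(A,B]}\delta_A\,d\chi,\qquad\qquad \sum_{n\ge0}\lambda_B^{-n}\kappa K_A^n\le\Qb_B .
\end{equation}
If $\lambda_A<\lambda_B$ and $\Pb_\infty^0(T_A>n)=O(\lambda_A^n)$, then the second relation is an equality, and
\begin{equation}\label{e:id}
D_B-D_A=\int_{(A,B]}\delta_A\,d\chi+\int_{(A,B]}W\,d\Qb_B,\qquad W=\sum_{n\ge0}\lambda_B^{-n}K_A^n(\delta_A-D_A).
\end{equation}
\end{lemma}

\begin{proof}
Split $[0,T_B]$ at the successive times $n\ge1$ at which $M_n>A$. Under $\Pb_0^{\Qb_B}$ the first piece has mean length $\Qb_B\delta_A$. Each visit to a point $x\in(A,B]$ before $T_B$ starts a further piece, of mean length $\delta_A(x)$. This is the first relation.

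Quasistationarity gives $\Qb_BK_A=\lambda_B(\Qb_B-\kappa)$. By iteration,
\[
\Qb_B=\sum_{n<N}\lambda_B^{-n}\kappa K_A^n+\lambda_B^{-N}\Qb_BK_A^N .
\]
This gives the second relation. Under the additional assumptions the mass of the last term tends to zero. Integrating $\delta_A-D_A$ then gives \eqref{e:id}.
\end{proof}

The next lemma compares $\chi$ with $\Qb_B$ on every set, however small. This is what makes local limit theorems, and hence smoothness assumptions, unnecessary.

\begin{lemma}\label{l:occ}
The measure $\chi$ is absolutely continuous with respect to $\Qb_B$. For every Borel set $E$ and every $n\ge1$,
\[
\chi(E)\ge\frac{\lambda_B}{1+B\alpha_B}\int_Ex\,\Qb_B(dx),\qquad
\chi(E)\ge\lambda_B^n\int_Ex\,\Qb_B(dx)-B^{3/2}\rho^n .
\]
For the Shiryaev--Roberts statistic, also $\chi(E)\le\int_Ex\,\Qb_B(dx)$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_B$ and introduce the discounted statistic
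\[
Z_n=\sum_{j=1}^n\lambda^j\Lambda_{n-j+1}\cdots\Lambda_n,\qquad\text{so that}\quad Z_0=0,\quad Z_n=\lambda(1+Z_{n-1})\Lambda_n .
\]
Apply quasistationarity at time $n-j$, and change the measure on the last $j$ steps. This gives
\begin{equation}\label{e:disc}
\sum_{j=1}^n\Pb_0^{\Qb_B}(M_j\in E,\ T_B>j)=\lambda^{-n}\,\Eb_\infty^{\Qb_B}[Z_n;\ M_n\in E,\ T_B>n].
\end{equation}
The event on the right has probability $\lambda^n\Qb_B(E)$, which proves absolute continuity. For Shiryaev--Roberts, $Z_n\le M_n$, which proves the upper bound. For either statistic, $Z_n\ge\lambda^nR_n\ge\lambda^n(M_n-BL_n)$. Since $\Eb_\infty^{\Qb_B}[L_n;T_B>n]=\Pb_0^{\Qb_B}(T_B>n)$, the second lower bound follows from \eqref{e:tail}.

Put $\omega=\lambda/(1+B\alpha_B)$. Then $\lambda(1+\omega t)\ge\omega(1+t)$ for $0\le t\le B$. The sequence $Z_n+\omega M_0\lambda^nL_n$ obeys the same recursion as $Z_n$ and starts at $\omega M_0$. By induction it is at least $\omega M_n$ on $\{T_B>n\}$. Hence \eqref{e:disc} is at least
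\[
\omega\int_Ex\,\Qb_B(dx)-B\,\Pb_0^{\Qb_B}(T_B>n).
\]
Letting $n\to\infty$ proves the first lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pos}]
First let $A\to\infty$ and $B/A\to1$, with $B>A$. If $\kappa=0$, then $\Qb_B$ is quasistationary on $[0,A]$. Thus $\Qb_B=\Qb_A$ and $\alpha_B=\alpha_A$, and $D_B=D_A$ by \eqref{e:id0} and Lemma~\ref{l:occ}.

Suppose that $\kappa\ne0$. The series in \eqref{e:id0} has finite mass, so Lemma~\ref{l:mix}(c) forces $\lambda_A<\lambda_B$. By Lemma~\ref{l:mix}(b), all of Lemma~\ref{l:id} applies. Taking total masses gives
\[
1=\Qb_B(A,B]\left\{\frac{h+o(1)}{1-\lambda_A/\lambda_B}+O(m^2)\right\}.
\]
Here $m^2(1-\lambda_A/\lambda_B)\le m^2\alpha_A\to0$, so the term $O(m^2)$ is negligible. Next, by Lemma~\ref{l:mix}(a), (b) and \eqref{e:tail},
\[
|W|\le\delta_A(0)\Big(1+2\sum_{n\ge1}\theta^{\lfloor(n-1)/m\rfloor}\Big)=O((\log A)^3).
\]
In contrast, Lemmas~\ref{l:occ} and~\ref{l:mix}(b) give
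\begin{equation}\label{e:half}
\chi(A,B]\ge(\tfrac12-o(1))\,A\,\Qb_B(A,B].
\end{equation}
The second integral in \eqref{e:id} is therefore negligible compared with the first. Using Lemma~\ref{l:mix}(c) once more, we obtain
\begin{equation}\label{e:key}
\alpha_A-\alpha_B\sim h\,\Qb_B(A,B],\qquad\beta(D_B-D_A)\sim h\,\chi(A,B].
\end{equation}

Consequently there is $\xi>0$ such that, for all large $A$ and $A<B\le(1+\xi)A$, part (i) follows from \eqref{e:half}, and the upper bound in (ii) follows from Lemma~\ref{l:occ}. For the lower bound in (ii), use that lemma with $n=\lfloor\eps A/4\rfloor$. Then $\lambda_B^n\ge1-\eps/2$ for large $A$, and we get
\[
\beta(D_B-D_A)\ge(1-\eps)A(\alpha_A-\alpha_B)-2B^{3/2}\rho^{\lfloor\eps A/4\rfloor}.
\]
For arbitrary $B>A$, divide $[A,B]$ at the points $(1+\xi)^iA$ and add the inequalities. All decrements of $\alpha$ are nonnegative, and the error terms add up to at most $e^{-\eta A}$ for some $\eta>0$ and all large $A$. This proves (i) and (ii).

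It remains to show that $1/2$ is best possible. Let $\Lambda_1$ have mean one and take the values $0,b,l_1,l_2,\dots$, each with positive $\Pb_\infty$-probability. Here $b>1$, $0<l_j\uparrow1$, and $b,l_1,l_2,\dots$ are algebraically independent. Once a zero has occurred, the Shiryaev--Roberts statistic is a polynomial in these numbers that determines the whole string of values since the last zero.

Take $l=l_j$ and $B=l+\dots+l^k$, with $k$ so large that $l^k\le1/j$. Then $(1-l)B\to1$ as $j\to\infty$. For large $j$ we have $\lambda_B>\Pb_\infty(\Lambda_1>0)$, so paths without a zero contribute nothing to \eqref{e:disc} as $n\to\infty$. On all other paths, $M_n=B$ means that the last values were $0,l,\dots,l$. Hence $\Qb_B\{B\}>0$ and
\[
\frac{\chi\{B\}}{\Qb_B\{B\}}=\sum_{i=1}^k(\lambda_Bl)^i\le\frac1{1-l+l\alpha_B}\le\Big(\frac b{1+b}+o(1)\Big)B .
\]
The last step uses $1/\alpha_B\le\Eb_\infty T_B^0\le b(1+B)$, by optional stopping. Now apply \eqref{e:key} with $A$ sufficiently close to $B$. Since $b$ can be arbitrarily close to $1$, no constant above $1/2$ is possible.
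\end{proof}

\begin{proof}[Proof of the Corollary]
Take $A_0$ from Theorem~\ref{t:pos}, enlarged so that $\Pb_\infty(1\le\Lambda_1\le A_0)>0$, and let $\gamma_0>\Eb_\infty T_{A_0}^0$. All thresholds in the statement then exceed $A_0$.

In (i), if $A\le B$, apply the theorem. If $B<A$, then $T_B^{r'}\le T_A^r$ and the means are equal. The two stopping times then coincide almost surely under $\Pb_\infty$, and by (C1) under every $\Pb_\nu$.

In (ii), it suffices to show that $\Eb_\infty T_A^{\Qb_A}<\Eb_\infty T_A^0$. For then $\alpha_A>\alpha_B$, and the theorem gives $A<B$ and $D_A<D_B$. If the two means were equal, then $T_A^0=T_A^{\Qb_A}$ almost surely, so $T_A^0$ would be geometric with parameter $\Pb_\infty(\Lambda_1>A)$. It would then equal its upper bound $\min\{n:\Lambda_n>A\}$ almost surely. But a long run of values in $[1,A]$ causes an earlier alarm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:neg}]
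We arrange for survival to be governed by a finite Markov chain. A reduction of this kind is used for two-valued autoregressions by \citet[Section~2.2]{VW}. Put
\[
q=1/\gamma,\quad p=1-q,\quad q_0=1/d,\quad p_0=1-q_0,\quad a=p_0/p<1,\quad b=q_0/q>1 .
\]
Under $\Pb_\infty$ let $\Lambda_1$ take the values $a,b,c$ with probabilities $p_\eps,q_\eps,\eps$. The first two are determined by (C1), and tend to $p,q$ as $\eps\to0$.

\medskip\noindent\emph{Step 1: the choice of $c$, $A$ and $B$.}
In the coordinate $u=((1-a)M-a)/(b-a)$, the recursion is $u\mapsto\Lambda u+(\Lambda-a)/(b-a)$. Call a step with $\Lambda\ne a$ a \emph{jump}. A run of $j$ values $a$, followed by $b$ or by $c$, acts as
\[
G_j(u)=1+ba^ju\qquad\text{or}\qquad F_j(u)=\ell+ca^ju,\qquad \ell=\frac{c-a}{b-a}.
\]
Fix $1<x_1<x_2<x_3<1/a$. Put $c_*=b/(1+a^s(b-a))$ and $\sigma=c_*a^s$, and fix the integer $s$ so large that
\begin{equation}\label{e:s}
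c_*>1,\qquad1-\sigma>\max(ax_3,\ x_1/x_2),\qquad\sigma<a(1-a).
\end{equation}
For $c=c_*$ we have $F_s(u)=1-\sigma+\sigma u$. For a large integer $k>s$, put $t=ba^k$ and choose $c=c_*+O(t)$ so that $F_s$ has the fixed point $1+x_2t$. Let the thresholds $A$ and $B$ have coordinates
\[
u_A=1+x_1t,\qquad u_B=1+x_3t .
\]
The interval $J=[\ell-t,u_B]$ tends to $[1-\sigma,1]$ as $k\to\infty$. By \eqref{e:s}, the following hold for large $k$ and all $u\in J$.
\begin{description}
\item[\rm(a)] If $j<k$, then $G_j(u)\ge1+tu/a>u_B$. If $j\ge k$, then $1<G_j(u)\le1+tu<u_A$.
\item[\rm(b)] If $j<s$, then $F_j(u)\ge(1-\sigma)(1+\sigma/a)-o(1)>u_B$. If $j>s$, then $\ell\le F_j(u)\le1-(1-a)\sigma+o(1)$.
\item[\rm(c)] $\ell<F_s(u)<u_B$. If $u\ge1$, then $F_s(u)\ge1+(1-ca^s)x_2t>u_A$.
\end{description}

By the last inequality in \eqref{e:s}, for each large integer $i$ we can choose $k$ so that
\[
\sigma^{i+2}<(x_2-x_1)t<(1-a)\sigma^{i+1},
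\]
with both ratios bounded away from $1$. We use only these $k$. By (b), a jump $F_j$ with $j>s$ ends below the fixed point of $F_s$, at a distance between $(1-a)\sigma-o(1)$ and $\sigma+o(1)$. Each application of $F_s$ multiplies this distance by $ca^s$, and $(ca^s)^i\sim\sigma^i$ because $i=O(k)$. Therefore:
\begin{description}
\item[\rm(d)] After a jump $F_j$ with $j>s$, the first $i$ consecutive applications of $F_s$ end below $u_A$, and the next ends above $u_A$.
\end{description}

\noindent\emph{Step 2: the finite chain.}
Its state is a pair (type of the last jump, age). The age is the number of steps since that jump, capped at $k$. The types are $b$, the integers $0,\dots,i$, and $*$. The value $a$ advances the age, and the jumps act as follows.
\begin{itemize}
\item The value $b$ at age $k$ gives type $b$.
\item The value $c$ at an age greater than $s$ gives type $0$.
\item The value $c$ at age $s$ turns a type $j<i$ into $j+1$, and the types $b$, $i$, $*$ into $*$.
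\end{itemize}
By (a)--(d), every other jump crosses $B$, and $M\in(A,B]$ exactly in the state $(*,0)$.

The two thresholds thus give two substochastic matrices, which coincide at $\eps=0$. There the states of type $b$ form a primitive class, accessible from all states, with Perron root $\lambda>p$. The other states contribute only the eigenvalues $0$ and $p$. For small $\eps$, each matrix therefore has a simple, strictly dominant eigenvalue greater than $p_\eps$, and this eigenvalue and its eigenvectors are continuous in $\eps$. For $\eps>0$ the matrix for $B$ is irreducible, so the two eigenvalues satisfy $\lambda_A<\lambda_B$.

From an arbitrary start, the finite chain takes over at the first application of $G_j$, $j\ge k$, or of $F_j$, $j>s$, to a point of $J$. The time before this is negligible. Indeed, each jump increases $M$ by at least $1$, the value $a$ increases a negative $u$, and the condition $u\ge0$ is preserved. So after a bounded number of jumps, every jump that is survived ends in $J$. From then on, the only jumps that do not start the finite chain are repetitions of $F_s$. For $\eps\le p_\eps$, the probability of surviving $n$ steps in the initial phase is thus $O(n^Cp_\eps^n)$ for some $C$.

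By the Perron--Frobenius theorem, $\Pb_\infty^0(T_A>n)=O(\lambda_A^n)$. Also, for either threshold and every $N$, the joint law of the finite state and the last $N$ likelihood ratios, given survival, has a limit independent of the start. The permitted maps $G_j$, $F_j$ and $u\mapsto au$ are contractions, so these $N$ values determine $M_n$ up to an error that vanishes as $N\to\infty$. Hence the conditional law of $M_n$ converges. In (a)--(d) the states stay a positive distance from both thresholds. The limit is therefore quasistationary, and the expected delay is locally constant near its support. Thus $\Qb_A$ and $\Qb_B$ exist, $D_A$ and $D_B$ are the limiting delays, and \eqref{e:id} applies. All its terms can be computed from the finite chain.

\medskip\noindent\emph{Step 3: the limit $\eps\to0$.}
Let $E$ consist of the states $(b,s)$, $(i,s)$ and $(*,s)$. Then
\[
\Qb_B(A,B]=\eps\,\Qb_B(E)/\lambda_B,\qquad\chi(A,B]=c\eps\,(\Qb_B+\chi)(E).
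\]
The series for $W$ converges uniformly for small $\eps$, because $\Qb_A(\delta_A-D_A)=0$ removes the dominant eigenvalue. At $\eps=0$ only the age $j$ matters; denote the corresponding quantities by $\Qb(j)$, $\chi(j)$, $\delta(j)$, $W(j)$, $D$ and $K$. With $r_j=\chi(j)/\Qb(j)$, formula \eqref{e:id} gives
\begin{equation}\label{e:lim}
\lim_{\eps\downarrow0}\frac{D_B-D_A}{\Qb_B(A,B]}=\delta(0)\Big\{\lambda c(1+r_s)+\frac{W(0)}{\delta(0)}\Big\}.
\end{equation}

We compute these quantities. Put $v=p/\lambda$. The eigenvector equations are
\[
\Qb(j)=(1-v)v^j\quad(j<k),\qquad\Qb(k)=v^k,\qquad1-v=(q/p)v^{k+1}.
\]
Under $\Pb_0$, starting at age $j$, the next jump comes after a mean time $1/q_0$ and is survived with probability $\psi(j)=p_0^{k-j}$. Hence
\[
\delta(j)=1/q_0+\psi(j)\delta(0).
\]
Let $Y$ be a random variable with $\Pb(Y\ge n)=p_0^n$ for $n\ge0$, and put $\Psi(w)=\Eb\,w^{(k-Y)^+}$. This is the mean of $\psi$ under the geometric law $(1-w)w^j$ capped at $k$. In particular $\Qb\psi=\Psi(v)$ and $D=1/q_0+\Psi(v)\delta(0)$. Counting the jumps that are survived gives $\chi(0)=\Psi(v)/(1-p_0^k)$. Also $\chi(j+1)=p_0(\Qb(j)+\chi(j))$ for $j<k-1$. Therefore
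\begin{equation}\label{e:r}
r_0=\frac pq\,\frac{\Psi(v)}{v^{k+1}(1-p_0^k)},\qquad r_{j+1}=\lambda a(1+r_j)\quad(j<s).
\end{equation}

To find $W(0)$, let $0<z<1/\lambda$ and $w=pz$. A complete cycle from age $0$ to age $0$ has generating function $(q/p)w^{k+1}/(1-w)$. Summing over cycles and over the final run of values $a$,
\[
\sum_{n\ge0}z^nK^n\big(\psi-\Psi(v)\big)(0)=\frac{\Psi(w)-\Psi(v)}{1-w-(q/p)w^{k+1}} .
\]
Since $\delta-D=\delta(0)(\psi-\Psi(v))$, Abel's theorem, as $w\uparrow v$, gives
\begin{equation}\label{e:W}
\frac{W(0)}{\delta(0)}=-\frac{\Psi'(v)}{1+(k+1)(q/p)v^k}.
\end{equation}

\noindent\emph{Step 4: the limit $k\to\infty$.}
The equation for $v$ gives $v\to1$ and $v^k\to0$. It also gives $kv^k\to\infty$. Otherwise $k(1-v)$ would be bounded along a subsequence, and $v^k$ would not tend to zero. By dominated convergence, $\Psi(v)\sim v^k$ and $\Psi'(v)\sim kv^k$. Hence
\[
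\lambda\to p,\qquad D\to d,\qquad\delta(0)\to d,\qquad r_0\to p/q,\qquad W(0)/\delta(0)\to-p/q .
\]
Solving the recursion in \eqref{e:r}, and using $b-1=p(b-a)$, we find
\[
1+r_s\to\frac1{q_0}+p_0^s\Big(\frac1q-\frac1{q_0}\Big)=\frac{1+p^{s+1}a^s(b-a)}{q_0}.
\]
As $c\to c_*$, the right side of \eqref{e:lim} tends to
\[
\frac{dp}q\left\{\frac{1+p^{s+1}a^s(b-a)}{1+a^s(b-a)}-1\right\}<0 .
\]
Choose $k$ large and then $\eps$ small. Then $D_B<D_A$ and $\alpha_B<\alpha_A$, and $(1/\alpha_A,D_A)$ is close to $(\gamma,d)$.

\medskip\noindent\emph{Step 5: densities and head starts.}
Spread each of the three atoms of $\Lambda_1$ uniformly over an interval of length $\xi$ centered at it. The probabilities of the three intervals under both $\Pb_\infty$ and $\Pb_0$ equal those of the atoms. The maps $G_j$ and $F_j$ change on $J$ by $O(\xi)$, uniformly in $j$, because $a<1$. All comparisons with $u_A$, $u_B$ and the lower endpoint of $J$ in Step~1 hold with a positive margin. For small $\xi$, Step~2 therefore applies with the same finite chains, and $\alpha_A,\alpha_B,D_A,D_B$ are unchanged.

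Finally, at $\eps=0$ the mean time to false alarm from age $k$ exceeds that from age $0$ by $1/q$. The start $M_0=B$ behaves as age $0$, and by monotonicity $M_0=0$ gives at least the mean from age $k$. Thus, if $\eps$ was chosen small enough,
\[
\Eb_\infty T_B^B<\Eb_\infty T_A^0<\Eb_\infty T_B^0,
\]
where the second inequality is strict because $\lambda_A<\lambda_B$. When $\Lambda_1$ has a density, the law of $(1+r)\Lambda_1$ is continuous in $r$ in total variation, so $\Eb_\infty T_B^r$ is continuous in $r$. Some $r\in(0,B)$ therefore satisfies $\Eb_\infty T_B^r=\Eb_\infty T_A^0$, and then $\ADD(T_B^r)=D_B<D_A=\ADD(T_A^0)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aurzada, Mukherjee and Zeitouni(2021)]{AMZ}
Aurzada, F., Mukherjee, S. and Zeitouni, O. (2021). Persistence exponents in Markov chains. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{57} 1411--1441.

\bibitem[Dubins and Freedman(1966)]{DF}
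Dubins, L.E. and Freedman, D.A. (1966). Invariant probabilities for certain Markov processes. \emph{Ann. Math. Statist.} \textbf{37} 837--848.

\bibitem[Feller(1971)]{F71}
Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, New York.

\bibitem[Grincevi\v{c}ius(1974)]{G74}
Grincevi\v{c}ius, A.K. (1974). On the continuity of the distribution of a sum of dependent variables connected with independent walks on lines. \emph{Theory Probab. Appl.} \textbf{19} 163--168.

\bibitem[Keller and Liverani(2009)]{KL}
Keller, G. and Liverani, C. (2009). Rare events, escape rates and quasistationarity: some exact formulae. \emph{J. Stat. Phys.} \textbf{135} 519--534.

\bibitem[Pollak(1985)]{P85}
Pollak, M. (1985). Optimal detection of a change in distribution. \emph{Ann. Statist.} \textbf{13} 206--227.

\bibitem[Pollak and Siegmund(1986)]{PS86}
Pollak, M. and Siegmund, D. (1986). Convergence of quasistationary to stationary distributions for stochastically monotone Markov processes. \emph{J. Appl. Probab.} \textbf{23} 215--220.

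\bibitem[Pollak and Tartakovsky(2010)]{PT10}
Pollak, M. and Tartakovsky, A.G. (2010). On the expectation of the first exit time of a nonnegative Markov process started at a quasistationary distribution. arXiv:1006.0965.

\bibitem[Polunchenko and Tartakovsky(2010)]{PoT10}
Polunchenko, A.S. and Tartakovsky, A.G. (2010). On optimality of the Shiryaev--Roberts procedure for detecting a change in distribution. \emph{Ann. Statist.} \textbf{38} 3445--3457.

\bibitem[Siegmund(1985)]{S85}
Siegmund, D. (1985). \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer, New York.

\bibitem[Tartakovsky, Pollak and Polunchenko(2012)]{TPP}
Tartakovsky, A.G., Pollak, M. and Polunchenko, A.S. (2012). Third-order asymptotic optimality of the generalized Shiryaev--Roberts changepoint detection procedures. \emph{Theory Probab. Appl.} \textbf{56} 457--484. Numbering as in arXiv:1005.1129.

\bibitem[Vysotsky and Wachtel(2023)]{VW}
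Vysotsky, V. and Wachtel, V. (2023). Persistence of AR(1) sequences with Rademacher innovations and linear mod 1 transforms. arXiv:2305.10038.

\end{thebibliography}

\end{document}
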